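# Every Black-Box Certified Defense Contains a Differentially Private Mechanism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differential privacy (DP) is sufficient for certified robustness: a DP auto-encoder placed before any classifier yields certificates. We prove a converse for defenses that use the classifier as a black box. On any finite metric space, consider a defense that certifies radius $L$ from $q$ adaptive classifier calls, and that can certify either label depending on the classifier. We show that its queries contain a mechanism that is $(0,\delta)$-DP at radius $\Omega(\delta^2L/\log q)$. If the defense certifies whenever the classifier is constant within radius $R$, then PixelDP with ten noise draws certifies radius $\Omega(L/\log q)$ whenever the classifier is constant within radius $R+3L$. The logarithm is necessary. The mechanism comes from a minimax argument and need not be efficient.

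We also determine the largest radius that any black-box defense can certify on $\mathbb R^n$ under this condition, for $1\ll\log q\ll n$. It is $(1+o(1))R\sqrt{2\ln q/n}$ in the 2-norm, where Gaussian smoothing attains it. It is smaller by a factor $\pi$ in the $\infty$-norm, where cosine-squared noise attains it.

## I. Introduction

Small perturbations of an input can change a neural network's prediction. A certified defense responds with a guarantee that no perturbation below a stated size changes the label. Lecuyer et al. [1] obtained such guarantees without inspecting the network: they randomize the computation with a DP mechanism and treat everything after it as post-processing. Their defense, PixelDP, led to randomized smoothing [2]. On the evidence of their experiments, they described DP as a "uniquely generic" basis for certification.

Whether it is unique has remained unclear, because a defense that calls the network as a subroutine has many other options. It can adapt its noise to the input [3], work in several rounds [4], combine statistics from several distributions [5], [6], or use a partition of the input space [7]. The known impossibility results [3], [8]–[11] assume a particular form of smoothing and do not constrain the other options.

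We show that every black-box defense relies on DP, whether or not it was designed that way. The result holds for every finite metric space, so it covers norm-bounded, sparse and edit-distance attacks alike.

§II states the connection (our first contribution). The number of classifier calls needed for certification is governed by the best privacy that an auto-encoder can achieve. One randomly chosen query of any defense is already weakly private.

§III turns this weak privacy into the strong privacy that PixelDP uses (our second contribution). The tool is an amplification lemma for arbitrary graphs, which needs neither translation invariance nor a composition theorem. It follows that adaptivity and additional calls together improve on PixelDP by at most a factor $O(\log q)$ in radius.

§IV derives consequences (our third contribution). These include the optimal black-box radius for the 2-norm and the $\infty$-norm, with leading constants. The latter settles, for black-box defenses, the request in [1] for a mechanism suited to the $\infty$-norm.

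We compare defenses by the radius on which they need the underlying classifier to be correct. We make no claim about verifiers that read the network's weights.

## II. Robustness-DP Connection

### A. Certified Defense Background

Let $(X,d)$ be a metric space, finite unless stated otherwise, with closed balls $B(x,r)$. Let $D\subseteq X$ be a nonempty set of *plausible inputs*, such as the support of the data distribution. A *base classifier* is any function $f:X\to\{0,1\}$.

**Black-Box Defenses.** A *$q$-query defense* is a randomized algorithm $V$. On input $x$, it evaluates $f$ at no more than $q$ adaptively chosen points. It then outputs $V^f(x)\in\{0,1,\perp\}$, where a label is a certified prediction and $\perp$ is an abstention. The algorithm may depend arbitrarily on $X$, $d$ and $D$, and its running time is unrestricted.

**Soundness.** $V$ is *sound at radius $L$* if every $f$ has a defended classifier $g_f:X\to\{0,1\}$ with the following property. At every $x$, with probability at least $7/8$, the output $V^f(x)$ is either $\perp$ or a label that $g_f$ takes on all of $B(x,L)$. We allow $g_f$ to depend on a random seed that $V$ shares across inputs.

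Two inputs *conflict* if their balls of radius $L$ intersect. This holds whenever $d(x,x')\le L$. In a normed space it holds exactly when $\|x-x'\|\le2L$. Opposite certificates at conflicting inputs cannot both be true, so they are issued together with probability at most $1/4$. For conflicting $x,x'$ and every $f$, therefore,
$$
P(V^f(x)=0)+P(V^f(x')=1)\le 5/4. \tag{1}
$$

**Completeness.** $V$ is *complete at radius $R$* if $P(V^f(x)=b)\ge7/8$ whenever $x\in D$ and $f\equiv b$ on $B(x,R)$. This asks for a certificate only when the base classifier makes no mistake near a plausible input. Gaussian smoothing with standard deviation $\sigma$, for example, has $R\approx\sigma\sqrt n$ in the 2-norm.

### B. DP Background

An *auto-encoder* is a randomized map $A$ with outputs in $X$. It has *error at most $R$* if $d(x,A(x))\le R$ almost surely for every $x\in D$. It is *$(\epsilon,\delta)$-DP at radius $r$* if
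$$
P(A(x)\in S)\le e^\epsilon P(A(x')\in S)+\delta
$$
for all sets $S$ and all $x,x'$ with $d(x,x')\le r$. The guarantee with $\epsilon=0$ implies the guarantee with any larger $\epsilon$. PixelDP works with a constant $\delta$; the experiments in [1] use $(\epsilon,\delta)=(1,0.05)$.

For nonnegative vectors $\mu,\nu$, define the mass, overlap and affinity by
$$
|\mu|=\sum_y\mu(y),\qquad
\operatorname{ov}(\mu,\nu)=\sum_y\min\{\mu(y),\nu(y)\},\qquad
F(\mu,\nu)=\sum_y\sqrt{\mu(y)\nu(y)}.
$$
The affinity is jointly concave and positively homogeneous, and $\operatorname{ov}\le F$. For probability vectors, the total variation distance satisfies
$$
\operatorname{TV}=1-\operatorname{ov}\le\sqrt{1-F^2}. \tag{2}
$$
Thus $(0,\delta)$-DP says that the output laws of nearby inputs have overlap at least $1-\delta$.

### C. Robustness-DP Connection

Let $n_{f,x}(y)$ be the expected number of times that the run $V^f(x)$ queries $y$.

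**Lemma 1 (Query Overlap).** *Let $V$ be sound at radius $L$, and let $x,x'$ conflict. Suppose that $P(V^f(x)=0)\ge7/8$ and $P(V^{f'}(x')=1)\ge7/8$. Then*
$$
s:=\sum_{y:\,f(y)\ne f'(y)}\min\{n_{f,x}(y),n_{f',x'}(y)\}\ \ge\ 1/2 .
$$

*Proof.* Set $h(y)=f(y)$ where $n_{f,x}(y)\ge n_{f',x'}(y)$, and set $h(y)=f'(y)$ elsewhere. Put
$$
s_1=n_{f,x}(\{h\ne f\}),\qquad s_2=n_{f',x'}(\{h\ne f'\}),
$$
so that $s_1+s_2=s$. With the same coins, $V^h(x)$ and $V^f(x)$ agree unless the latter queries a point where $h\ne f$. Hence $P(V^h(x)=0)\ge7/8-s_1$. Likewise $P(V^h(x')=1)\ge7/8-s_2$. Applying (1) to $h$ gives $7/4-s\le5/4$. ∎

Call $f_{x,0},f_{x,1}$ *reference classifiers* at $x$ if $P(V^{f_{x,b}}(x)=b)\ge7/8$ for $b=0,1$. They exist whenever $V$ can reliably certify either label at $x$, depending on the model. Fix reference classifiers at every $x\in D$, and define
$$
N_x=n_{f_{x,0},x}+n_{f_{x,1},x},\qquad m_x=2N_x .
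$$
So $N_x(S)$ is the expected number of queries that the two reference runs make in $S$.

If $V$ is complete at radius $R$, we use the *standard references* $f_{x,0}\equiv0$ and $f_{x,1}=\mathbf 1_{B(x,R)}$. In that case we also delete from $m_x$ all mass outside $B(x,R+2L)$.

With or without the deletion,
$$
|m_x|\le4q,\qquad \operatorname{ov}(m_x,m_{x'})\ge1\quad\text{for conflicting }x,x'\in D. \tag{3}
$$
This is Lemma 1 applied to $f_{x,0}$ and $f_{x',1}$. For standard references, these two classifiers differ only on $B(x',R)$, which survives the deletion at both $x$ and $x'$.

**Proposition 1 (Queries and Privacy).**

1. *Suppose a $q$-query defense is sound at radius $L$ and complete at radius $R$. Then there is an auto-encoder on $D$ with error at most $R+2L$ and overlap at least $1/(4q)$ on conflicting pairs. Sampling it takes one run of the defense.*
2. *Suppose an auto-encoder on $D$ has error at most $R$ and overlap at least $\omega>0$ on conflicting pairs. Then a $\lceil6/\omega\rceil$-query defense is sound at radius $L$ and complete at radius $R$.*

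*Proof.* For part 1, choose one of the two standard references and an index $i\le q$ uniformly at random, and run $V$. Output its $i$th query if that query exists and lies in $B(x,R+2L)$. Otherwise output $x$. The output law dominates $m_x/(4q)$, so (3) applies.

For part 2, abstain outside $D$. On $D$, evaluate $f$ at $\lceil6/\omega\rceil$ independent draws of $A(x)$, and certify only a unanimous label. Completeness is immediate. Let
$$
S_b=\{x\in D:\ P(f(A(x))\ne b)<\omega/2\}.
$$
Conflicting inputs satisfy $P(f(A(x))=1)+P(f(A(x'))=0)\ge\omega$. The $L$-neighborhoods of $S_0$ and $S_1$ are therefore disjoint, and we may set $g_f=b$ on the neighborhood of $S_b$. A false certificate requires a unanimous vote for a label $b$ with $x\notin S_b$. This has probability at most $2e^{-3}<1/8$. ∎

Lemma 1, inequality (3) and Proposition 1 also hold for countable $X$. They hold for $\mathbb R^n$ when base classifiers and algorithms are Borel measurable. Sums are then integrals of densities with respect to the sum of the measures involved.

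Part 1 gives only $\delta=1-1/(4q)$, far from the regime of PixelDP, and it says nothing about inputs outside $D$. Our main theorem removes both restrictions.

**Theorem 1 (Certification Implies Privacy).** *Let $X$ be finite. Let $V$ be a $q$-query defense that is sound at radius $L$ and has reference classifiers at every point of $D$. For every $\delta\in(0,1)$, there is an auto-encoder $A$ on all of $X$ with the following properties.*

1. *$A$ is $(0,\delta)$-DP at radius $\dfrac{\delta^2L}{12\ln(5q)}$.*
2. *$A$ is contained in the queries of $V$: for every $x\in D$ and $S\subseteq X$,*
$$
P(A(x)\in S)\le2\max_{x'\in D\cap B(x,L)}N_{x'}(S).
$$
3. *If $V$ is complete at radius $R$ and the references are standard, then $A$ has error at most $R+3L$.*

## III. Extracting a PixelDP Defense

### A. Overview

By (3), the query measures at nearby inputs share one unit of mass out of at most $4q$. The shared part depends on the pair. We need a single distribution at each input that is close to the distributions at all of its neighbors.

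We shrink the radius and average the *square roots* of the query measures over nearby inputs. Averaging makes neighbors more alike, and (3) keeps the squared average from losing all its mass. The right averaging weights are not known in advance, so we obtain them by duality.

### B. Privacy Amplification

**Lemma 2 (Amplification).** *Let $G$ be a finite undirected graph with a loop at every vertex, and let $k\ge1$ be an integer. Give each vertex $x$ a nonnegative vector $m_x$ on a finite set $Y$. Suppose that*
$$
|m_x|\le Q,\qquad F(m_x,m_{x'})\ge1\quad\text{whenever }d_G(x,x')\le2k .
$$
*Then there are probability vectors $\nu_x$ such that:*

- *each $\nu_x$ is dominated coordinatewise by a convex combination of $\{m_{x'}:d_G(x,x')\le k\}$;*
- *$F(\nu_x,\nu_{x'})\ge Q^{-1/(2k)}$ on every edge.*

*Proof.* Let $K_x$ be the set of probability vectors with the stated domination property. It is compact and convex. It contains $m_x/|m_x|$, because $|m_x|=F(m_x,m_x)\ge1$. Define
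$$
\alpha=\max_{\nu\in\prod_xK_x}\ \min_{xx'\text{ an edge}}F(\nu_x,\nu_{x'}).
$$
We must show that $\alpha\ge Q^{-1/(2k)}$.

**Step 1: weights on edges.** By the minimax theorem, there is a probability distribution $w$ on ordered edges such that
$$
\Phi(\nu):=\sum_{x,x'}w_{xx'}F(\nu_x,\nu_{x'})\le\alpha\qquad\text{for all }\nu\in\prod_xK_x .
$$
Since $F$ is symmetric, we may take $w$ symmetric.

**Step 2: weights on vertices.** For a nonnegative vector $b$, let
$$
H(b)=\max\{\Phi(\nu):\ \nu_x\in b_xK_x\text{ for all }x\}.
$$
Convexity of $K_x$ gives $b_xK_x+b'_xK_x=(b_x+b'_x)K_x$. Hence $H$ is concave, positively homogeneous and nonnegative. Let $a$ be a supergradient at the all-ones vector:
$$
H(b)\le H(\mathbf 1)+\langle a,b-\mathbf 1\rangle .
$$
Taking $b=0$ and $b=2\cdot\mathbf 1$ shows that $\sum_xa_x=H(\mathbf 1)\le\alpha$. Thus $H(b)\le\langle a,b\rangle$ for all $b\ge0$, which forces $a\ge0$.

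Fix $\kappa>0$. Increase the entries of $a$ so that all are positive and $\sum_xa_x\le\alpha+\kappa$. We still have
$$
\Phi(\nu)\le\sum_xa_x|\nu_x|\qquad\text{whenever each }\nu_x\text{ lies in the cone generated by }K_x. \tag{4}
$$

**Step 3: averaging.** Define the symmetric nonnegative matrix $T_{xx'}=w_{xx'}/\sqrt{a_xa_{x'}}$. Let $\lambda$ be its largest eigenvalue, with a nonnegative unit eigenvector $\psi$. Since $\langle\sqrt a,T\sqrt a\rangle=1$, we have $\lambda\ge1/(\alpha+\kappa)$. Define matrices
$$
U_0(x,y)=\psi_x\sqrt{m_x(y)},\qquad U_j=T^jU_0 .
$$
For $j\le k$, row $x$ of $U_j$ is a nonnegative multiple of a convex combination $u=\sum_zp_z\sqrt{m_z}$ over vertices $z$ within distance $k$ of $x$. Write $u^2$ for its coordinatewise square. Jensen's inequality and the hypothesis give
$$
u^2\le\sum_zp_zm_z,\qquad |u^2|=\sum_{z,z'}p_zp_{z'}F(m_z,m_{z'})\ge1 .
$$
So $u^2/|u^2|\in K_x$, and the squared row lies in the cone generated by $K_x$.

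**Step 4: comparing norms.** For $0\le j<k$, apply (4) to
$$
\nu_x(y)=\frac{U_j(x,y)^2+U_{j+1}(x,y)^2}{a_x}.
$$
Use the inequality $\sqrt{(s^2+t^2)(s'^2+t'^2)}\ge st'+ts'$ in each term of $\Phi(\nu)$. In the Frobenius norm, this gives
$$
2\|U_{j+1}\|^2=2\langle U_{j+1},TU_j\rangle\le\Phi(\nu)\le\|U_j\|^2+\|U_{j+1}\|^2 .
$$
Therefore $\|U_k\|^2\le\|U_0\|^2\le Q$. On the other hand, $(T^{2k})_{xx'}$ vanishes unless $d_G(x,x')\le2k$, so
$$
\|U_k\|^2=\sum_{x,x'}\psi_x(T^{2k})_{xx'}\psi_{x'}F(m_x,m_{x'})\ge\lambda^{2k}.
$$
It follows that $\alpha+\kappa\ge Q^{-1/(2k)}$. Let $\kappa\to0$. ∎

### C. DP Noise Layer

An attacker can leave $D$, so we extend the query measures to all of $X$ before amplifying them.

*Proof of Theorem 1.* Let $c(x)$ be a point of $D$ nearest to $x$, and let $\Delta(x)=d(x,c(x))$. Add a new output symbol $\star$, with unit mass $e_\star$. Define
$$
\tilde m_x=\mathbf 1[\Delta(x)\le L/2]\;m_{c(x)}+\mathbf 1[\Delta(x)>L/6]\;e_\star .
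$$
Then $|\tilde m_x|\le5q$.

We claim that $F(\tilde m_x,\tilde m_{x'})\ge1$ whenever $d(x,x')\le L/3$. If both points have $\Delta>L/6$, both vectors contain $e_\star$. Otherwise one point has $\Delta\le L/6$ and the other has $\Delta\le L/2$. Then
$$
d(c(x),c(x'))\le L/6+L/3+L/2=L,
$$
and the claim follows from (3).

Set $k=\lceil\delta^{-2}\ln(5q)\rceil\le2\delta^{-2}\ln(5q)$. Join two points of $X$ when their distance is at most $L/(6k)$. Lemma 2 applies to the vectors $\tilde m_x$. Let $A(x)$ have law $\nu_x$, with $\star$ replaced by an arbitrary fixed point of $X$. By (2), the output laws on every edge satisfy
$$
\operatorname{TV}^2\le1-(5q)^{-1/k}\le\frac{\ln(5q)}k\le\delta^2 .
$$
This proves part 1.

Now let $x\in D$. The vector $\nu_x$ is dominated by a convex combination of vectors $\tilde m_z$ with $d(x,z)\le L/6$. Each such $z$ has $\Delta(z)\le L/6$. Hence $\tilde m_z=m_{c(z)}$ and $d(x,c(z))\le L/3$. Part 2 follows from $m_{c(z)}\le2N_{c(z)}$. For part 3, $m_{c(z)}$ is supported in $B(c(z),R+2L)\subseteq B(x,R+3L)$. ∎

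### D. Certified Prediction Procedure

Take $\delta=1/4$ and place $A$ before the base classifier, as in the auto-encoder design of [1]. Evaluate $f(A(x))$ ten times and certify the label if the votes are unanimous.

**Corollary 1 (PixelDP Matches Every Black-Box Defense).** *Under the hypotheses of Theorem 1, this procedure is sound at radius $L/(192\ln(5q))$. For every base classifier $f$ and every $x\in D$, it certifies label $b$ with probability at least*
$$
1-20\max_{x'\in D\cap B(x,L)}N_{x'}(\{f\ne b\}).
$$
*If $V$ is complete at radius $R$ and the references are standard, the procedure is complete at radius $R+3L$.*

*Proof.* Let $g_f(x)$ be the more likely value of $f(A(x))$. If $P(f(A(x))=b)>3/4$, privacy keeps this probability above $1/2$ throughout the stated radius. This is the robustness condition of [1, Proposition 1] with $\epsilon=0$. A false certificate therefore has probability at most $2(3/4)^{10}<1/8$. The second claim is a union bound over the ten draws, using part 2 of Theorem 1. The last claim is part 3. ∎

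## IV. Evaluation

We test the strength of the connection on four questions.

- **Q1:** What radius can a black-box defense certify in the standard norms?
- **Q2:** Is the logarithmic loss in Theorem 1 necessary?
- **Q3:** Can the extracted mechanism be additive noise with negligible $\delta$?
- **Q4:** Is a positive failure probability necessary?

### A. Optimal Certified Radii (Q1)

Take $X=D=\mathbb R^n$ with the $p$-norm. Let $L_p$ be the supremum of all $L$ for which some $q$-query defense is sound at radius $L$ and complete at radius $R$.

**Theorem 2 (Optimal Radii).** *Every such defense satisfies*
$$
\begin{aligned}
\frac{L}{R+2L}&\le\frac{16\log_2(16q)}{n}&&(p=1),\\
\frac{L}{R+2L}&\le\sqrt{\frac{2\ln(8q)}n}&&(p=2),\\
\frac{L}{R+4L}&\le\frac1\pi\sqrt{\frac{2\ln(4q)}n}&&(p=\infty).
\end{aligned}
$$
*If $q\to\infty$ and $\ln q=o(n)$, then*
$$
L_1=\Theta\!\left(\frac{R\ln q}n\right),\qquad
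L_2\sim R\sqrt{\frac{2\ln q}n},\qquad
L_\infty\sim\frac R\pi\sqrt{\frac{2\ln q}n}.
$$
*The last value is attained asymptotically by adding independent noise of density $R^{-1}\cos^2(\pi z/2R)$ on $[-R,R]$ to each coordinate.*

The proof is in the Appendix.

Gaussian smoothing with $\sigma\sim R/\sqrt n$ certifies radius $(1+o(1))\sigma\sqrt{2\ln q}$ from $q$ unanimous votes [2]. It is therefore optimal in the 2-norm among all black-box defenses, including the leading constant. For the $\infty$-norm, take $n=299\cdot299\cdot3$, the ImageNet dimension in [1], and $q=10^5$. Every defense then has $L<R/300$.

### B. Tightness of the Extraction (Q2)

**Proposition 2.** *Let $s\ge4$ and $j\ge1$ be integers, let $L=js$, and let $n\ge6sL$ be a multiple of $s$. Take $X=D=\Sigma^n$ with the Hamming metric, and put $R=n-n/s$. There is a defense with $q=6\cdot256^j$ queries that is sound at radius $L$ and complete at radius $R$. However, if an auto-encoder has error at most $R+3L$ and is $(\epsilon,\delta)$-DP at an integer radius $r\le n$, then*
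$$
\delta\ge1-\left(1-\frac1{2s}\right)^r-\frac{e^\epsilon r}{|\Sigma|}.
$$

*Proof.* Keep $n/s$ random coordinates and overwrite the others with a fixed symbol, as in randomized ablation [12]. Conflicting inputs differ in at most $2L\le n/2$ places. The kept set misses all of them with probability at least $(1-2/s)^{2L}\ge256^{-j}$. Proposition 1 gives the defense.

An auto-encoder with error at most $R+3L$ preserves at least $n/(2s)$ coordinates. Choose $x$ uniformly, choose a uniform set $I$ of $r$ coordinates, and form $x'$ by resampling $x$ on $I$. Let $S$ be the set of outputs that agree with $x$ somewhere on $I$. Then $P(A(x)\in S)\ge1-(1-1/(2s))^r$, whereas $P(A(x')\in S)\le r/|\Sigma|$. Average the DP inequality over $x$, $I$ and $x'$. ∎

Fix $\epsilon$ and take a large alphabet. Then $\delta\le1/2$ is impossible at radius $2s=O(L/\log q)$, so the logarithm in Theorem 1 is necessary. Taking $r=1$ shows that general metric spaces do not permit arbitrarily small $\delta$ at any nontrivial radius.

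### C. Additive Noise (Q3)

For norms we can obtain small $\delta$, at the price of larger error.

**Proposition 3.** *Let $X=D=\mathbb Z^n$, with any norm. Suppose a $q$-query defense is sound at radius $L$ and complete at radius $R$. For all $\epsilon,\delta\in(0,1)$, there is a random vector $Z$ such that $x\mapsto x+Z$ is $(\epsilon,\delta)$-DP at radius $r=L/(34\ln(4q))$, and*
$$
\|Z\|\le K(R+3L),\qquad K=\lceil128\,\epsilon^{-2}\ln(2/\delta)\rceil .
$$

*Proof.* Apply Lemma 2 to the vectors in (3), with inputs restricted to a finite box. Use $k=\lceil16\ln(4q)\rceil$ and edges of length at most $L/(2k)$, which is at least $r$. This gives a mechanism $A$ with error at most $R+3L$ and total variation distance at most $1/4$ on edges.

Let $W=A(x)-x$, where $x$ is uniform in the box. Take the box so large that translation by any lattice vector $v$ with $\|v\|\le r$ changes its uniform law by at most $1/4$ in total variation. Coupling two uniform points so that $x'=x+v$ with probability at least $3/4$ gives $\operatorname{TV}(W,W+v)\le1/2$.

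Let $Z$ be the sum of $K$ independent copies of $W$. Fix $v$, let $\mu$ be the law of $W$, and put $\gamma(z)=\min\{\mu(z),\mu(z+v)\}$. Then
$$
|\gamma|\ge1/2,\qquad \mu(z)\ge\tfrac12\gamma(z)+\tfrac12\gamma(z-v).
$$
So each summand can be generated, with probability $1/2$, as $W'+\xi v$ for an independent fair bit $\xi$. Condition on the number $J$ of such summands. Then $Z$ is $Bv$ plus an independent vector, where $B\sim\operatorname{Bin}(J,1/2)$.

It remains to analyze the binomial mechanism [13]. By Hoeffding's inequality, $J\ge K/4$ except with probability $e^{-K/8}$. In that case $J\ge8/\epsilon$, and
$$
\frac{P(B=i)}{P(B+1=i)}=\frac{J-i+1}i\le e^\epsilon
\qquad\text{for }J/2-\epsilon J/8\le i\le J .
$$
Smaller values of $B$ have total probability at most $e^{-\epsilon^2J/32}$. The two exceptional probabilities sum to at most $\delta$. Hence $P(Z\in S)\le e^\epsilon P(Z+v\in S)+\delta$ for all $S$. ∎

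### D. Exact Certificates (Q4)

**Proposition 4.** *Let $X$ be finite. Suppose a $q$-query defense is sound at radius $L$ and complete at radius $R$. Then there is a deterministic, nonadaptive defense with at most $16q\ln|D|+1$ queries that is sound at radius $L$ and complete at radius $R+2L$, with no failure probability.*

*Proof.* Let $\mu_x$ be the output laws from part 1 of Proposition 1. We use correlated sampling [14]. A seed is a sequence of independent uniform pairs $(y_i,u_i)\in X\times[0,1]$, and input $x$ selects the first $y_i$ with $u_i<\mu_x(y_i)$. Conflicting inputs select the same point with probability at least $\operatorname{ov}(\mu_x,\mu_{x'})/2\ge1/(8q)$.

By a union bound, there are $\lfloor16q\ln|D|\rfloor+1$ seeds such that every conflicting pair in $D$ agrees under at least one of them. On $x\in D$, query the selected points and certify a unanimous label. Abstain elsewhere. Conflicting inputs share a query, so they never receive opposite labels. We may therefore define $g_f$ to equal each certified label on the corresponding ball. Completeness follows from the error bound. ∎

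## V. Analysis

Three remarks describe the reach of these results.

First, the black-box model is broad. A defense that accepts arbitrary multiclass or real-valued scores also accepts binary labels, so the impossibility results apply to it. Trained components, such as denoisers or the mask network of [4], can be frozen and counted as part of $V$. Theorem 1 also covers defenses specialized to a data manifold, since $D$ is arbitrary. Theorem 2 assumes $D=\mathbb R^n$ and does not rule out larger radii on a smaller set.

Second, the resource we count is classifier calls. The weak mechanism in Proposition 1 costs one run of the defense. The strong mechanism in Theorem 1 solves a concave program whose size is polynomial in $|X|$, and we give no fast sampler for it. The deterministic defense in Proposition 4 has the same limitation. Outside Theorem 2, we have not optimized constants.

Third, Corollary 1 does not say that PixelDP certifies every prediction that $V$ certifies. It covers inputs where the classifier is constant on a slightly larger ball, or where it makes few expected mistakes on the nearby reference queries. Improved estimators and training methods can still raise accuracy on a particular network.

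## VI. Related Work

**Limits of Randomized Smoothing.** Blum et al. [8], Kumar et al. [9], Yang et al. [10] and Wu et al. [11] prove dimension-dependent limits for certificates based on class probabilities under noise. Súkeník et al. [3] treat input-dependent Gaussian noise. Our 2-norm bound uses a halfspace, as several of these proofs do. Yang et al. suggest that more information about the base classifier might bypass the barrier, and [5], [6] pursue this with several noise distributions. Theorem 2 bounds what any such information can achieve when it comes from $q$ evaluations.

**Black-Box Constructions.** Głuch and Urbanke [7] build robust classifiers from black boxes using random partitions. Linder et al. [15] study the query cost of privately evaluating an untrusted function on a dataset. Kornowski and Shamir [16] prove oracle lower bounds for smoothing real-valued functions. These are the closest results we know that allow general oracle algorithms. To our knowledge, none extracts a private input mechanism from an arbitrary defense.

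**Earlier Robustness-Privacy Connections.** Asi et al. [17] and Hopkins et al. [18] convert robust estimators into private ones by scoring each output by how far the data must move to produce it. Jin et al. [19] interpret a certified radius as a privacy guarantee for the queried input. These works concern the output of a particular estimator or classifier. Our mechanism acts on the input, and one mechanism serves all classifiers.

**Techniques.** Lemma 1 is a hybrid argument in the style of the classical adversary method [20]. Lemma 2 draws on the use of affinity in parallel repetition [21] and on graph powering for small-set expansion [22]. The cosine profile and its spectral analysis come from work on low-surface-area tilings [23], [24]. The decomposition in Proposition 3 is the classical Mineka coupling.

## VII. Conclusion

On any finite metric space, a black-box certified defense that can certify either label contains a differentially private mechanism in its queries. Extracting the mechanism costs a logarithmic factor in radius, and this cost cannot be avoided. In this sense DP is the only generic route to certification. The connection reduces limits on all black-box defenses to limits on auto-encoders, which we determined asymptotically for the 2-norm and the $\infty$-norm. It remains open when the strong mechanism can be sampled as efficiently as the defense it came from.

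## Appendix: Proof of Theorem 2

### A. Upper Bounds on the Radius

Put $R'=R+2L$. Proposition 1 gives probability measures $\mu_x$ supported in $B(x,R')$, with overlap at least $1/(4q)$ whenever $\|x-x'\|_p\le2L$.

**An averaging bound.** Let $v$ be a symmetric random vector with $\|v\|_p\le2L$. Suppose that jointly measurable sets $S_v$ satisfy $S_v\cup(v+S_{-v})=\mathbb R^n$. Then for every $x$,
$$
\frac1{4q}\le\mu_x(x+S_v)+\mu_{x+v}(x+v+S_{-v}).
$$
Average over $v$ and over an independent uniform $x$ in a large cube. As the cube grows, the total variation distance between the laws of $(x+v,-v)$ and $(x,v)$ tends to zero. Hence
$$
\frac1{4q}\le2\sup_{\|z\|_p\le R'}P_v(z\in S_v). \tag{5}
$$

**The 2-norm.** Let $v=2Lu$, with $u$ uniform on the unit sphere, and let $S_v=\{z:\langle z,u\rangle\ge L\}$. The spherical cap bound $P(u_1\ge t)\le e^{-nt^2/2}$ [25] turns (5) into
$$
\frac1{4q}\le2e^{-nL^2/(2R'^2)},
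$$
which is the stated inequality.

**The 1-norm.** Let $k=\lfloor nL/(16R')\rfloor$. The claim is immediate if $k=0$. Otherwise, give $v$ independent random values $\pm2L/k$ on a uniform set of $k$ coordinates. Let $S_v$ consist of the vectors $z$ with $|z_i|\ge L/k$ on at least half of those coordinates. The covering condition holds because, on each of them, $|z_i|\ge L/k$ or $|z_i-v_i|\ge L/k$.

If $\|z\|_1\le R'$, then at most $R'k/L\le n/16$ coordinates satisfy $|z_i|\ge L/k$. Thus $P_v(z\in S_v)\le2^k16^{-k/2}=2^{-k}$. By (5), $k\le\log_2(8q)$, so $nL/(16R')\le\log_2(16q)$.

**The $\infty$-norm.** Restrict inputs to the grid $\{2L,4L,\dots,2ML\}^n$. Let $T$ be the $n$th tensor power of half the adjacency matrix of the $M$-vertex path. Its largest eigenvalue is $\lambda=\cos^n(\pi/(M+1))$, with a nonnegative unit eigenvector $\psi$. Only pairs at distance $2L$ have $T_{xx'}>0$.

Write $\mu_x(y)$ for densities with respect to a common measure, and put $\phi_y(x)=\psi_x\sqrt{\mu_x(y)}$. Since affinity is at least overlap,
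$$
\int\langle\phi_y,T\phi_y\rangle=\sum_{x,x'}\psi_xT_{xx'}\psi_{x'}F(\mu_x,\mu_{x'})\ge\frac\lambda{4q}.
$$
For almost every $y$, the vector $\phi_y$ is supported on grid points within distance $R'$ of $y$. These points form a product of paths, each with at most $R'/L+1$ vertices. The corresponding principal submatrix of $T$ has norm at most $\cos^n(\pi L/(R+4L))$. Also $\int\|\phi_y\|^2=1$. Letting $M\to\infty$ gives
$$
\frac1{4q}\le\cos^n\!\left(\frac{\pi L}{R+4L}\right)\le\exp\!\left(-\frac{n\pi^2L^2}{2(R+4L)^2}\right).
$$

### B. Matching Mechanisms

Rescale so that $R=1$. By Proposition 1, it suffices to find additive noise supported in the unit ball whose overlap with every translate by $\|v\|_p\le2L$ is at least $6/q$.

**The 1-norm.** Use the uniform distribution on the unit ball. Both translates contain the ball of radius $1-L$ around their midpoint. The overlap is therefore at least $(1-L)^n$, which permits $L=(1-o(1))\ln q/n$.

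**The 2-norm.** Again use the uniform distribution on the unit ball, and put $h=n^{-1/2}$. The two translates contain a common cylinder of height $2h$ and radius $\sqrt{1-(L+h)^2}$. The ratio of the volumes of the unit balls in dimensions $n-1$ and $n$ is at least $\sqrt{n/(2\pi)}$. So the overlap is at least
$$
\sqrt{2/\pi}\,\bigl(1-(L+h)^2\bigr)^{n/2}.
$$
For fixed $\theta\in(0,1)$ and $L=\theta\sqrt{2\ln q/n}$, this is $q^{-\theta^2-o(1)}$, which eventually exceeds $6/q$.

**The $\infty$-norm.** Let $\chi(z)=\cos(\pi z/2)$ on $[-1,1]$ and $\chi(z)=0$ elsewhere. Then $\|\chi\|_2=1$ and $\|\chi'\|_2=\pi/2$. Give each coordinate the density $\chi^2$. For a shift with $|v_i|\le2L$, the affinity in coordinate $i$ is
$$
a_i=1-\tfrac12\|\chi-\chi(\cdot-v_i)\|_2^2\ge1-t,\qquad t:=\pi^2L^2/2 .
$$
Consider the product probability measure with coordinate densities $\chi(z_i)\chi(z_i-v_i)/a_i$, and let
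$$
\Lambda_i=\ln\frac{\chi(z_i)}{\chi(z_i-v_i)} .
$$
Under this measure, the overlap equals $\left(\prod_ia_i\right)\mathbb E\,e^{-|\sum_i\Lambda_i|}$.

The variables $\Lambda_i$ are independent. The inequality $ab\ln^2(a/b)\le(a-b)^2$ gives $\mathbb E\Lambda_i^2\le2(1-a_i)/a_i$. The reflection $z_i\mapsto v_i-z_i$ shows that $\mathbb E\Lambda_i=0$. Put $E=nt/(1-t)$. Then $\prod_ia_i\ge e^{-E}$ and $\mathbb E|\sum_i\Lambda_i|\le\sqrt{2E}$. By Jensen's inequality, the overlap is at least
$$
\exp\bigl(-E-\sqrt{2E}\bigr).
$$
For $L=(\theta/\pi)\sqrt{2\ln q/n}$, this is again $q^{-\theta^2-o(1)}$. Letting $\theta\to1$ in the last two cases completes the proof. ∎
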